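# The Exact Worst-Case Error of the Semiparametric Maximum Likelihood Estimator of a Discrete Mixture, with Applications to Its Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semiparametric maximum likelihood estimator in an empirical Bayes model with a countable sample space and an arbitrary kernel. Greenshtein and Ritov (2026) bounded its total variation error in terms of the observed density alone, with rate $n^{-1/3}$ under sub-geometric tails. We find the best bound of this kind, including its constant, for every observed density with infinite support. The bound is attained by an identifiable kernel that does not depend on $n$. For geometric tails its order is $\sqrt{\log n/n}$. We also show that the plug-in estimator is minimax for all linear functionals at once, up to a factor of the order of the square root of the number of distinct observations. In general, no estimator of the mixing distribution achieves a factor of smaller order.

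*Some key words:* Convex models; G-modeling; Hellinger distance; plug-in estimation.

## 1 Introduction

This paper determines how accurate maximum likelihood is in a discrete empirical Bayes model when nothing is assumed about the kernel. Latent variables $\theta_1,\dots,\theta_n$ are drawn independently from $G$. We see independent $Y_i\sim f(\cdot\mid\theta_i)$ with values in a countable set $\mathcal Y$, so the observed density is $f=f_G=\int f(\cdot\mid\theta)\,dG(\theta)$. A semiparametric maximum likelihood estimator (SPMLE) $\hat G$ gives the estimator $f_{\hat G}$ of $f$ and the plug-in estimator $\eta_{\hat G}$ of $\eta_G=\int\eta\,dG$.

Let $\nu(\epsilon)=\#\{y:f(y)\ge\epsilon\}$ and $\xi(\epsilon)=\sum_y f(y)1\{f(y)\le\epsilon\}$. Theorem 1 of Greenshtein and Ritov (2026), hereafter GR, states that

$$
\|f_{\hat G}-f\|_{TV}=O_p\Big(\sqrt{\frac{\xi(L_n/n)+\nu(1/n)/n}{\epsilon}}+\xi(\epsilon)\Big)\tag{1}
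$$

for a slowly increasing $L_n$. They deduce the rate $n^{-1/3}$ (the minus sign is missing in print) when the support $y_1,y_2,\dots$ satisfies the sub-geometric condition

$$
\rho=\inf_m\frac{f(y_m)}{\sum_{j\ge m}f(y_j)}>0.\tag{2}
$$

We replace (1) by an exact answer. Let $p_n$ be the empirical density, and put

$$
r_n^2=E\sum_y\big(\sqrt{p_n(y)}-\sqrt{f(y)}\big)^2,\qquad \sigma(f)=\max_{A\subset\mathcal Y}\sqrt{f(A)\{1-f(A)\}}.
$$

Our main result is that, for every $f$ with infinite support,

$$
\max_{\text{kernels and }G:\ f_G=f}\ \ \limsup_{n\to\infty}\frac{E\|f_{\hat G}-f\|_{TV}}{r_n}=\sigma(f).\tag{3}
$$

Here $r_n^2\asymp\xi(1/n)+\nu(1/n)/n$, and under (2) we have $r_n\sim\frac12\sqrt{\nu(1/n)/n}$. The total variation error of $p_n$ itself is $o_p(r_n)$. Fitting a correct mixture model can therefore be much worse than fitting no model. A Gaussian analogue, which is not used in the proofs, shows the mechanism.

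**Example 1.** Let $(Z_0,Z)$ be standard normal in $\mathbb R\times\mathbb R^d$, and suppose its mean is only known to lie in the cone $\{(t,v):|v|\le t\}$. When $|Z_0|\le|Z|$, the maximum likelihood estimate of $t$ is $(Z_0+|Z|)/2$. This is about $\sqrt d/2$, although $Z_0$ estimates $t$ with unit variance. The constraint turns noise in many coordinates into bias in one. In a discrete mixture, the many coordinates are the rare values of $Y$, and the single coordinate is the probability of a fixed set.

GR also argue that $\eta_{\hat G}$ is an efficient tool even when $G$ is not identified. We quantify this claim. Let $D_n$ be the number of distinct observed values. The error of $\eta_{\hat G}$ is $O_p(\sqrt{D_n})$ times the minimax risk, simultaneously for all $\eta$, and this factor cannot be improved. We also give a necessary and sufficient condition for locally uniform consistency, which corrects Theorem 2 of GR.

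Birgé and Massart (1993) and Chatterjee (2014) gave examples in which minimum contrast and least squares estimators are suboptimal. The geometry of Example 1 is standard; see Amelunxen et al. (2014). Bickel and Ritov (2003) showed that a rate-optimal density estimator cannot be efficient for all bounded linear functionals. Hoeffding (1984) studied the conflict between unbiasedness and respecting the range of a parameter. Our lower bound for general plug-in estimators is a quantitative form of that conflict.

## 2 Preliminaries

### 2.1 Basic definitions

The true $G$ belongs to a convex class $\mathcal G$, for instance all distributions on $\Theta$. The model $\mathcal F=\{f_{G'}:G'\in\mathcal G\}$ is then convex. An SPMLE is any maximizer of $\prod_i f_{G'}(Y_i)$ over $\mathcal G$. The upper bounds assume that one exists, and all statements hold for every choice of it.

In our constructions $\mathcal G$ consists of all distributions on $\Theta$. Every convex, $\ell_1$-closed set $\mathcal C$ of densities is such a model: take $\Theta=\mathcal C$ and $f(\cdot\mid\theta)=\theta$.

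Sums without limits are over $\mathcal Y$, and $0/0=0$. For densities $p,q$ let

$$
\|p-q\|_{TV}=\tfrac12\sum|p-q|,\qquad H^2(p,q)=\sum(\sqrt p-\sqrt q)^2,\qquad \Delta(p,q)=\sum\frac{(p-q)^2}{p+q}.
$$

We use the elementary inequalities $H^2/2\le\|p-q\|_{TV}\le H$ and $H^2\le\Delta\le2H^2$. Write

$$
H_n=H(p_n,f),\qquad V_n=\|p_n-f\|_{TV},\qquad d_n=d_n(f)=\sum\min(1,nf).
$$

Then $r_n^2=EH_n^2$, $ED_n\le d_n$, and $1\le d_n\le\nu(1/n)+n\xi(1/n)\le 2d_n$. Always $d_n/n\to0$, and $d_n\to\infty$ when the support is infinite. The maximum defining $\sigma(f)$ is attained, because $A\mapsto f(A)$ is continuous on the compact space $\{0,1\}^{\mathcal Y}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(f)$.

### 2.2 Rates for discrete mixtures: a brief review

The usual approach combines a basic inequality for convex models with an entropy bound; see van de Geer (2000, Lemma 4.5) and Patilea (2001). In this way Balabdaoui, Besdziek and Wang (2025a, 2025b) obtained the Hellinger rate $(\log n)^{1+k/2}/\sqrt n$ for $k$-variate mixtures of power series distributions.

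More is known for the Poisson kernel. Lambert and Tierney (1984) gave conditions for asymptotic normality of the fitted probabilities. Zhang and Volgushev (2026) obtained the parametric rate at finitely supported $G$. Han, Martínez León and Qian (2026) proved local Hellinger bounds that are uniform in $G$. These results use the form of the kernel, and can give rates faster than (3).

For the empirical density, Berend and Kontorovich (2012) studied $V_n$, and Cohen, Kontorovich and Wolfer (2020) bounded it by an observable quantity. Mourtada (2025, Lemma 4) bounded $H_n$ with high probability in terms of $d_n$.

The order $\sqrt{d_n/n}$ of our upper bound can also be obtained by combining a bound on $H_n$ with van de Geer's inequality and Cauchy–Schwarz. The main contributions here are the exact constant and the matching constructions.

### 2.3 Overview

1. Theorem 1 gives finite-sample bounds for every kernel, and the upper bound in (3).
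2. Theorem 2 shows that (3) is attained, even by an identifiable kernel on a countable $\Theta$.
3. Theorem 3 treats models with a full tangent space. There the error is $o_p(r_n)$, and no faster rate holds for all such models.
4. Theorem 4 bounds the error of every functional and characterizes locally uniform consistency.
5. Theorem 5 shows that no other estimator of $G$ improves the order of the bound in Theorem 4.

## 3 Examples

**Example 2.** Let $f(y)=2^{-y}$ for $y\ge1$. The worst-case error in (3) is asymptotic to $\frac14\sqrt{(\log_2n)/n}$, compared with the rate $n^{-1/3}$ of GR.

If $f(y)\asymp y^{-a}$ with $a>1$, then $d_n\asymp n^{1/a}$ and the worst-case rate is $n^{-(a-1)/(2a)}$. For $a=2$ this is $n^{-1/4}$. The best choice of $\epsilon$ in (1) gives no more than $n^{-1/8}$, while the error of $p_n$ is $O_p(n^{-1/2}\log n)$.

**Example 3.** In the repeated-call survey of GR there are $\kappa$ attempts and $S$ possible answers, so $D_n\le\kappa S+1$. By Theorem 4, the plug-in estimator of every functional, identified or not, is minimax up to a factor that depends only on $\kappa S$.

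More generally, suppose $Y\in\mathbb N^k$ has an exponential moment. A cube of side $O(\log n)$ carries all but $1/n$ of the mass, so $d_n=O((\log n)^k)$. Theorem 1 then gives the Hellinger rate $(\log n)^{k/2}/\sqrt n$ for any kernel. With $k=2$, this covers the Poisson strata of GR when the intensity has an exponential moment.

**Example 4.** Theorem 2 of GR asserts consistency of $\eta_{\hat G}$ under two requirements. First, $\eta_G$ is a pointwise limit of continuous functions of $(f_G(y_1),\dots,f_G(y_m))$. Second, $f_{\hat G}$ is pointwise consistent. These requirements are not sufficient.

Let $\Theta=\{1,2,\dots,\infty\}$, $\eta(\theta)=1\{\theta=\infty\}$, and

$$
f(y\mid\theta)=\frac{2^{-y}1\{y\le\theta\}}{1-2^{-\theta}},\qquad y=1,2,\dots.
$$

Then $2^mf_G(m)\to\eta_G$ for every $G$, and $f_{\hat G}$ is consistent by Theorem 1 below. However, moving mass from any $\theta>\max_iY_i$ to $\max_iY_i$ strictly increases the likelihood. Hence an SPMLE exists, and $\eta_{\hat G}=0$ for every sample, whatever the value of $\eta_G$.

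## 4 On the exact error of the SPMLE and of its functionals

### 4.1 Comparison of $f_{\hat G}$ with the empirical density

The following lemma is deterministic. It holds for every sample from the support of $f$.

**Lemma 1.** *Let $q=f_{\hat G}$.*

*(a) $\Delta(q,f)\le2H_n^2$.*

*(b) If $\phi$ is bounded and $\sum\phi f=0$, then $|\sum\phi q|\le\|\phi\|H_n+5\|\phi\|_\infty V_n$.*

*(c) If $|s|\le1$ and $f(1+s)\in\mathcal F$, then $\sum sq\ge-6V_n$.*

*Proof.* Write $p=p_n$. The likelihood of $q$ is at least that of $f$, so $q>0$ wherever $p>0$. Differentiating the log-likelihood at $q$ toward any $f'\in\mathcal F$ gives the familiar gradient inequality (Lindsay, 1995)

$$
\sum pf'/q\le1.\tag{4}
$$

Put $Q=(q-\sqrt{pf})^2/q$ and $U=(\sqrt p-\sqrt f)^2$. Then $pf/q=Q-U+p+f-q$. For $s$ as in (c) we have $\sum sf=0$, and (4) with $f'=f(1+s)$ becomes

$$
\sum(1+s)Q+\sum s(p-q)\le\sum(1+s)U.
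$$

Thus $\sum sq\ge\sum s(p-f)-2H_n^2\ge-6V_n$, which is (c). The choice $s=0$ gives $\sum Q\le H_n^2$.

Since $q-f=(q-\sqrt{pf})+\sqrt f(\sqrt p-\sqrt f)$, Cauchy–Schwarz gives $(q-f)^2\le(q+f)(Q+U)$ at each point. Dividing by $q+f$ and summing proves (a).

For (b), use the decomposition

$$
q-f=(q-\sqrt{pf})+\tfrac12(p-f)-\tfrac12U.
$$

By Cauchy–Schwarz, the triangle inequality and (a),

$$
\Big|\sum\phi\,(q-\sqrt{pf})\Big|\le H_n\Big(\sum\phi^2q\Big)^{1/2}\le H_n\big(\|\phi\|+\sqrt2\,\|\phi\|_\infty H_n\big).
$$

The other two terms contribute at most $\|\phi\|_\infty(V_n+H_n^2/2)$. Now apply $H_n^2\le2V_n$. ∎

Only the convexity of $\mathcal F$ was used. Censoring simply changes the kernel. Truncation also preserves convexity, because a mixture of two truncated densities is the truncation of a mixture with other weights. So Lemma 1 and Theorem 1 cover both kinds of nonresponse.

### 4.2 The Hellinger error of the empirical density

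**Lemma 2.** *(a) For every $f$, $n$ and $x>0$, we have $r_n^2\le2d_n/n$ and*

$$
P(nH_n^2>4D_n+2x)\le e^{-x}.
$$

*(b) If $f$ has infinite support, then $nr_n^2\ge(d_n-1)/128$, $H_n/r_n\to1$ in $L_2$, and $EV_n=o(r_n)$.*

*(c) If in addition (2) holds, then $nr_n^2\sim\nu(1/n)/4$ and $\nu(1/n)=O(\log n)$.*

*Proof.* Let $N_y=np_n(y)$, $\mu_y=nf(y)$ and $W_y=(\sqrt{N_y}-\sqrt{\mu_y})^2$, so that $nH_n^2=\sum W_y$. We drop the index when considering a single $y$. We have

$$
W\le\min\{|N-\mu|,\ (N-\mu)^2/\mu\},\qquad E(N-\mu)^4\le4\mu^2\quad\text{if }\mu\ge1.\tag{5}
$$

(a) By (5), $EW\le\min(2\mu,1)$, which gives the bound on $r_n$. For the tail bound, put

$$
F_y(k)=\exp\big\{\tfrac12(\sqrt k-\sqrt{\mu_y})^2-2\cdot1\{k>0\}\big\}.
$$

By Markov's inequality it suffices to prove $E\prod_yF_y(N_y)\le1$.

We first pass to Poisson counts. Fix counts $(k_y)$ with finite sum, and let $a_y=F_y(k_y+1)/F_y(k_y)$. Adding one observation multiplies $\prod F_y(k_y)$, on average, by $\sum f(y)a_y$. Each $F_y$ is log-convex on the nonnegative integers, so $F_y(k_y+j)\ge a_y^jF_y(k_y)$ for $j\ge0$. Adding a Poisson(1) number of observations therefore multiplies the product, on average, by at least

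$$
\exp\Big\{\sum f(y)a_y-1\Big\}\ge\sum f(y)a_y.
$$

Replace the $n$ observations, one at a time, by independent Poisson(1) batches. The expectation does not decrease, and the counts become independent Poisson($\mu_y$) variables. By Fatou's lemma, it remains to show $EF_y(N)\le1$ for $N\sim\mathrm{Po}(\mu)$.

The value $N=0$ contributes $e^{-\mu/2}$. Since $e^2(1-e^{-\mu/2})\ge2.9\min(1,\mu)$, it is enough that

$$
E[e^{W/2};N\ge1]\le2.9\min(1,\mu).
$$

If $\mu\le1$, then $W\le N$ on $\{N\ge1\}$, and the left side is at most $e^{\mu(\sqrt e-1)}-e^{-\mu}\le2\mu$. If $\mu>1$, Chernoff's bound and the inequality $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$ give $P(W\ge w)\le2e^{-w}$. Hence $Ee^{W/2}\le\int_0^\infty\min(1,2/u^2)\,du=2\sqrt2<2.9$.

(b) We return to multinomial counts. All but at most one $y$ satisfy $f(y)\le1/2$; consider such a $y$. If $\mu\le1$, then $EW\ge\mu P(N=0)\ge\mu/4$. If $\mu>1$, the Cauchy–Schwarz and Hölder inequalities give

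$$
4\mu\,EW\ge(E|N-\mu|)^2\ge\frac{\{E(N-\mu)^2\}^3}{E(N-\mu)^4}\ge\frac\mu{32}.
$$

This proves the lower bound on $r_n$.

By (5), $EW^2\le4\min(1,\mu)$. Split $W$ into $W1\{N>\mu\}$, which increases with $N$, and $W1\{N\le\mu\}$, which decreases. For $y\ne y'$, the conditional law of $N_{y'}$ is stochastically decreasing in $N_y$. So the increasing parts have nonpositive covariances, and so do the decreasing parts. It follows that

$$
\operatorname{Var}(nH_n^2)\le2\sum EW_y^2\le8d_n.
$$

Since $d_n\to\infty$, we obtain $H_n^2/r_n^2\to1$ in $L_2$, and hence $H_n/r_n\to1$ in $L_2$.

Finally, $E|p_n-f|\le2\sqrt{f\min(f,1/n)}$ at each point. For any finite $S\subset\mathcal Y$, Cauchy–Schwarz gives

$$
EV_n\le|S|/\sqrt n+\sqrt{f(S^c)\,d_n/n}.
$$

Thus $EV_n=o(\sqrt{d_n/n})=o(r_n)$.

(c) Condition (2) gives $f(y_m)\le(1-\rho)^{m-1}$, so $\nu(1/n)=O(\log n)$. Applied at the first $m$ with $f(y_m)\le\epsilon$, it gives $\xi(\epsilon)\le\epsilon/\rho$. For fixed $L\ge1$, the values with $\mu\le L$ therefore contribute at most $2L/\rho$ to each of $nr_n^2$ and $\nu(1/n)$.

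For the other values, the inequality $|W-(N-\mu)^2/(4\mu)|\le|N-\mu|^3/\mu^2$ and (5) give

$$
\big|EW_y-\tfrac14\{1-f(y)\}\big|\le3/\sqrt L.
$$

Sum over these values, let $n\to\infty$, and then let $L\to\infty$. ∎

### 4.3 On the exact rate of $f_{\hat G}$

**Theorem 1.** *For every kernel, every $G$ and every $n$,*

$$
\|f_{\hat G}-f\|_{TV}\le\sigma(f)H_n+5V_n,\qquad EH^2(f_{\hat G},f)\le\frac{4d_n}n.
$$

*For each $x>0$, with probability at least $1-e^{-x}$,*

$$
\|f_{\hat G}-f\|_{TV}\le H(f_{\hat G},f)\le\sqrt{(8D_n+4x)/n}.
$$

*If $f$ has infinite support, then $\limsup_n E\|f_{\hat G}-f\|_{TV}/r_n\le\sigma(f)$.*

*Proof.* Apply Lemma 1(b) to $\phi=1_A-f(A)$ and take the supremum over $A$. This gives the first bound. The Hellinger bounds follow from Lemmas 1(a) and 2(a). The last claim follows from the first bound and Lemma 2(b). ∎

We next construct the extremal model. Take $\mathcal Y$ to be the support of $f$. Let $\psi$ be a bounded function with $\langle\psi,1\rangle=0$ and $\|\psi\|=1$, and put $M=\|\psi\|_\infty\ge1$. For $u\in L_2(f)$, let $t(u)=\langle u,\psi\rangle$, and let $v(u)$ be the projection of $u$ on $\{1,\psi\}^\perp$. For $\delta\ge0$ define

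$$
\mathcal C(f,\psi,\delta)=\big\{fu:\ u\ge0,\ \langle u,1\rangle=1,\ \|v(u)\|\le t(u)+\delta\big\}.
$$

This set is convex and contains $f$. Since $t(u)\le M$, the admissible $u$ form a closed, bounded, convex subset of $L_2(f)$, which is weakly compact. Weak convergence implies pointwise convergence. By Scheffé's lemma, $\mathcal C(f,\psi,\delta)$ is therefore compact in $\ell_1$, and the likelihood has a maximizer on it.

**Lemma 3.** *There is a constant $C$, depending only on $M$, such that for every sample, every maximizer $f\hat u$ of the likelihood over $\mathcal C(f,\psi,\delta)$ satisfies*

$$
t(\hat u)\ge H_n-C(V_n+\delta).
$$

*Proof.* Put $\beta=V_n+\delta$. All $O(\cdot)$ constants depend only on $M$. Since $t(\hat u)\ge-\delta$, we may assume $\beta<cH_n$ for a small constant $c=c(M)$. Then $H_n^2\le2\beta$ gives $0<H_n<2c$. We construct a boundary point $u^*$ with $t(u^*)=H_n+O(\beta)$, and then show that $\|\hat u-u^*\|=O(\beta)$.

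Let $g=\sqrt{p_n/f}=1+z$. Then $\|g\|=1$ and $\|z\|=H_n$. Also $|z|\le|g^2-1|$, so $\sum f|z|\le2V_n$. Hence $\langle z,1\rangle$, $\langle z,\psi\rangle$ and $\|v(z)-z\|$ are all $O(\beta)$.

For $0\le\tau\le2H_n$, set

$$
w_\tau=\frac{1+\tau\psi}{\langle g,1+\tau\psi\rangle}.
$$

The denominator is $1+O(\beta)$. If $c$ is small, then $1/2\le w_\tau\le2$ and $fgw_\tau$ is a density. Both $\tau^2$ and $\|\tau\psi z\|$ are $O(\beta)$. Therefore, in $L_2(f)$,

$$
gw_\tau=1+z+\tau\psi+O(\beta),\qquad g/w_\tau=1+z-\tau\psi+O(\beta).\tag{6}
$$

In particular,

$$
t(gw_\tau)+\delta-\|v(gw_\tau)\|=\tau-H_n+O(\beta).
$$

For small $c$, the left side is negative at $\tau=0$ and positive at $\tau=2H_n$. Choose $\tau$ at which it vanishes, and write $w=w_\tau$, $u^*=gw$, $v^*=v(u^*)$ and $a^*=t(u^*)+\delta$. Then $fu^*$ belongs to the model, and by (6),

$$
a^*=\|v^*\|=H_n+O(\beta),\qquad g/w=1+v^*-a^*\psi+\zeta,\qquad\|\zeta\|=O(\beta).\tag{7}
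$$

Now put $\hat v=v(\hat u)$ and $\hat a=t(\hat u)+\delta$, so that $\hat a\ge\|\hat v\|$. At the observed values let $\lambda=\hat u/u^*>0$; elsewhere $g=u^*=0$. Inequality (4) gives $\sum p_n/\lambda\le1$. Together with (7), this yields

$$
\Gamma:=\sum p_n\frac{(\lambda-1)^2}\lambda\le\sum p_n(\lambda-1)=\langle g/w,\hat u-u^*\rangle=L+\langle\zeta,\hat u-u^*\rangle,\tag{8}
$$

where $L=\langle v^*,\hat v\rangle-a^*\hat a$.

To bound $\Gamma$ from below, note that $f\hat u$ and $fu^*$ are both densities. Hence

$$
|\hat a-a^*|\le2M\sum f(u^*-\hat u)_+\le4M\sum_{g>0}fg(1-\lambda)_+\le4M\sqrt\Gamma.
$$

The last step uses Cauchy–Schwarz and $(1-\lambda)_+^2\le(\lambda-1)^2/\lambda$. Thus $\Gamma\ge\kappa(\hat a-a^*)^2$, where $\kappa=1/(16M^2)<1$.

The relations $\|v^*\|=a^*$ and $\|\hat v\|\le\hat a$ imply both $L\le0$ and $2L\le(\hat a-a^*)^2-\|\hat v-v^*\|^2$. Consequently,

$$
L\le\kappa L\le\tfrac\kappa2\big\{(\hat a-a^*)^2-\|\hat v-v^*\|^2\big\}.
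$$

Substitute the bounds on $\Gamma$ and $L$ in (8). Since $\|\hat u-u^*\|^2=(\hat a-a^*)^2+\|\hat v-v^*\|^2$, we obtain

$$
\tfrac\kappa2\|\hat u-u^*\|^2\le\|\zeta\|\,\|\hat u-u^*\|.
$$

So $\|\hat u-u^*\|=O(\beta)$, and (7) gives $t(\hat u)=H_n+O(\beta)$. ∎

**Theorem 2.** *Let $f$ be any density with infinite support.*

*(a) There are a kernel and a $G$ with $f_G=f$ such that, for every $n$ and every sample,*

$$
\big|\,\|f_{\hat G}-f\|_{TV}-\sigma(f)H_n\big|\le CV_n,
$$

*where $C$ depends only on $\sigma(f)$. Consequently,*

$$
\|f_{\hat G}-f\|_{TV}/r_n\to\sigma(f)\quad\text{in }L_1.\tag{9}
$$

*(b) There are also an identifiable kernel on $\Theta=\{0,1,2,\dots\}$ and a $G$ with $f_G=f$ for which (9) holds.*

*Proof.* (a) Let $A$ attain $\sigma=\sigma(f)$, and put $\psi=(1_A-f(A))/\sigma$, so that $M\le1/\sigma$. Take the model $\mathcal C=\mathcal C(f,\psi,0)$, with $G$ the point mass at $f$. By Lemma 3,

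$$
f_{\hat G}(A)-f(A)=\sigma\,t(\hat u)\ge\sigma H_n-CV_n.
$$

Theorem 1 gives the opposite inequality, and Lemma 2(b) gives (9).

(b) We keep only countably many points of $\mathcal C$, and then perturb them to obtain identifiability.

By Lemma 2(b), there are finite sets $S_n$ of samples of size $n$ such that $P(S_n)\to1$ and

$$
\max_{S_n}\big\{|H_n/r_n-1|+V_n/r_n\big\}\to0.
$$

Number the members of $S_1,S_2,\dots$ consecutively by $i=1,2,\dots$, and let $n(i)$ be the size of sample $i$. Let $fu_i$ maximize the likelihood of sample $i$ over $\mathcal C$. By (a), $\|u_i-1\|\le\sqrt2\,t(u_i)\to0$.

By compactness, there is $\alpha_i>0$ with the following property. Any member of $\mathcal C$ whose log-likelihood for sample $i$ is within $\alpha_i$ of the maximum lies within total variation distance $r_{n(i)}/i$ of a maximizer. Choose $0<\gamma_i\le1/i$ so small that this log-likelihood condition holds for $f(1+x)$ whenever $x$ belongs to

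$$
F_i=\{x:\ f(1+x)\in\mathcal C,\ \|1+x-u_i\|\le\gamma_i\}.
$$

Any sequence $(x_i)\in F=\prod_iF_i$ defines a kernel by $f(\cdot\mid0)=f$ and $f(\cdot\mid i)=f(1+x_i)$. Let $G$ be the point mass at $0$. Since $\|x_i\|\to0$, the mixtures form a compact subset of $\mathcal C$, so an SPMLE exists.

For sample $i$, the likelihood of $f_{\hat G}$ is at least that of $f(\cdot\mid i)$. Hence $f_{\hat G}$ is within $r_{n(i)}/i$ of a maximizer over $\mathcal C$. By (a), the convergence in (9) holds in probability. It also holds in $L_1$, because Lemma 1(a) bounds the second moment of the ratio by $2$.

It remains to choose $(x_i)$ so that the kernel is identifiable. If it is not, then $\sum_ia_ix_i=0$ for some nonzero $a\in\ell_1$. For some positive integers $k,m$ we then have

$$
x_k\in mK_k,\qquad K_k=\Big\{\sum_{i\ne k}a_ix_i:\ \sum_{i}|a_i|\le1\Big\}.\tag{10}
$$

The set $K_k$ is compact in $L_2(f)$, because $\|x_i\|\to0$. Give $F$ the complete metric $\sup_i\|x_i-x_i'\|$. The distance from $x_k$ to $mK_k$ is a Lipschitz function on $F$, so (10) defines a closed subset of $F$. We show that its interior is empty.

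The set $X=\{x:f(1+x)\in\mathcal C\}$ is bounded and convex. It is not relatively compact in $L_2(f)$, since for every $y$ it contains

$$
\frac\psi{2M}+\frac1{16M}\Big(\frac{1_{\{y\}}}{\sqrt{f(y)}}-\sqrt{f(y)}\Big),
$$

and the functions $1_{\{y\}}/\sqrt{f(y)}$ are orthonormal. By convexity, every nonempty relatively open subset of $F_k$ contains a scaled translate of $X$. Such a subset cannot lie in $mK_k$. Thus an arbitrarily small change of $x_k$ alone violates (10).

By Baire's theorem, some $(x_i)\in F$ violates (10) for all $k$ and $m$. Its kernel is identifiable. ∎

Theorems 1 and 2 together prove (3).

### 4.4 Models with a full tangent space

In Theorem 2 the true density is a vertex of the model. We now consider the opposite situation. Call the model *saturated at $G$* if the bounded functions $s$ satisfying

$$
f(1+\tau s)\in\mathcal F\quad\text{for all sufficiently small }|\tau|\tag{11}
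$$

are dense in the mean-zero subspace of $L_2(f)$. For unrestricted $\mathcal G$, this holds whenever the usual scores $E_G\{a(\theta)\mid Y\}$, with $a$ bounded and centered, are dense. In a saturated model, $n^{-1}\sum_i\phi(Y_i)$ is an efficient estimator of $\sum\phi f$ for every bounded $\phi$.

**Theorem 3.** *Let $f$ be any density with infinite support.*

*(a) If $f_G=f$ and the model is saturated at $G$, then $\|f_{\hat G}-f\|_{TV}=o_p(r_n)$.*

*(b) For every positive sequence $\epsilon_n\to0$, there are a kernel, a $G$ with $f_G=f$ at which the model is saturated, and a function $\phi$ with $|\phi|\le1$, such that for $\eta(\theta)=E_\theta\phi(Y)$,*

$$
P\big(2\|f_{\hat G}-f\|_{TV}\ge\eta_{\hat G}-\eta_G\ge\epsilon_nr_n\big)\to1.
$$

With $\epsilon_n=d_n^{-1/4}$, part (b) gives $\sqrt n(\eta_{\hat G}-\eta_G)\to\infty$ in probability. So even in saturated models, no condition on $f$ short of finite support ensures that the plug-in estimator is efficient.

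*Proof.* Write $q=f_{\hat G}$.

(a) Let $\phi$ be bounded with mean zero, and let $\epsilon>0$. Choose $s$ as in (11) with $\|\phi-s\|\le\epsilon$. For a small fixed $\tau>0$, Lemma 1(c) applied to $\pm\tau s$ gives $|\sum sq|\le6V_n/\tau$. Lemma 1(b) applied to $\phi-s$ then gives $|\sum\phi q|\le\epsilon H_n+O(V_n)$. By Lemma 2(b), $\sum\phi q=o_p(r_n)$. In particular, $q(y)-f(y)=o_p(r_n)$ for each $y$.

For finite $S$, apply Lemma 1(b) to the centered indicators of subsets of $S^c$. This gives

$$
\|q-f\|_{TV}\le\sum_{y\in S}|q(y)-f(y)|+\sqrt{f(S^c)}\,H_n+5V_n.
$$

Since $f(S^c)$ can be made arbitrarily small, (a) follows.

(b) We split the support into blocks, each responsible for one range of sample sizes. Order the support so that $f(y_1)\ge f(y_2)\ge\cdots$, and let

$$
B_k=\{y_j:\ j\equiv2^{k-1}\ (\mathrm{mod}\ 2^k)\},\qquad k\ge1.
$$

These infinite sets partition the support. By monotonicity,

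$$
\sum_{y\in B_k}\min\{1,nf(y)\}\ge2^{-k}d_n-1.\tag{12}
$$

Let $f^k$ and $p_n^k$ be the conditional versions of $f$ and $p_n$ on $B_k$. Choose a bounded $\psi_k$ on $B_k$ with mean zero and variance one under $f^k$. Let $M_k=\|\psi_k\|_\infty$, and let $C_k$ be the corresponding constant of Lemma 3.

For numbers $\delta_k>0$ to be fixed later, let $\mathcal F$ consist of all densities $\sum_k\pi_kq^k$, where $\pi$ is any probability vector and $q^k\in\mathcal C(f^k,\psi_k,\delta_k)$. This set is convex and closed. Take $G$ to be the point mass at $f$. Since $\delta_k>0$, condition (11) holds for every bounded mean-zero $s$ supported on finitely many blocks. Hence the model is saturated.

The likelihood factors over the blocks. Its maximizers have $\pi_k=p_n(B_k)$, and in each observed block $q^k$ maximizes the likelihood of the observations in that block.

Put $\phi_k=\psi_k1_{B_k}/M_k$ and $\phi=\sum_k\phi_k$. Then $|\phi|\le1$, $\eta_G=0$, and $f(1+\phi-\phi_k)\in\mathcal F$ for each $k$. Apply Lemma 1(c) to $\phi-\phi_k$, and Lemma 3 in block $k$. For every $k$ we obtain

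$$
\eta_{\hat G}\ge Z_{n,k}-C_k\delta_k,\qquad Z_{n,k}=\frac{p_n(B_k)}{M_k}\Big\{H(p_n^k,f^k)-C_k\|p_n^k-f^k\|_{TV}\Big\}-6V_n.
$$

The first term of $Z_{n,k}$ is taken as zero if the block is unobserved. Note that $Z_{n,k}$ does not depend on $\delta_1,\delta_2,\dots$.

Fix $k$. Given $N=np_n(B_k)$, the observations in $B_k$ form a sample of size $N$ from $f^k$. With probability tending to one, $nf(B_k)/2\le N\le n$. In that case (12) gives $d_N(f^k)\ge(2^{-k}d_n-1)/2$. Lemma 2, applied to both $f^k$ and $f$, now shows that $P(Z_{n,k}\ge c_kr_n)\to1$ for some $c_k>0$.

Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, this probability is at least $1-1/k$ and $\epsilon_n\le c_k/2$. Then choose $\delta_k>0$ so that $C_k\delta_k\le c_kr_n/2$ for $n_k\le n<n_{k+1}$. For $n$ in this range, $P(\eta_{\hat G}\ge\epsilon_nr_n)\ge1-1/k$. ∎

### 4.5 The functionals

Let $\eta$ be integrable under every member of $\mathcal G$. Its minimax risk is

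$$
R_n(\eta)=\inf_T\sup_{G'\in\mathcal G}E_{G'}|T(Y_1,\dots,Y_n)-\eta_{G'}|.
$$

We do not assume that $\eta_G$ is identified. In this subsection and the next, $f_G$ is linear in $G$, as it is for complete or censored data. The comparison of $R_n$ with a Hellinger modulus of continuity, used below, goes back to Donoho and Liu (1991); see also Polyanskiy and Wu (2019).

**Theorem 4.** *(a) With probability at least $1-e^{-x}$, simultaneously for all $\eta$,*

$$
|\eta_{\hat G}-\eta_G|\le16\sqrt{2D_n+x}\;R_n(\eta).
$$

*Moreover, $E|\eta_{\hat G}-\eta_G|\le17\sqrt{d_n}\,R_n(\eta)$.*

*(b) Call a sequence $G_n\in\mathcal G$ local to $G$ if $f_{G_n}\to f_G$ pointwise. The following are equivalent.*

1. *$\eta_{G_n}\to\eta_G$ for every local sequence.*
2. *For every local sequence, $\eta_{\hat G}-\eta_{G_n}\to0$ in probability when the $n$ observations are drawn under $G_n$.*
3. *Some sequence of estimators has property 2.*

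*Proof.* (a) Fix $G',G''\in\mathcal G$, and let $\Delta=\Delta(f_{G'},f_{G''})$. Put

$$
\tau=\frac1{\max(1,2\sqrt{n\Delta})},\qquad G_\pm=\frac{1\pm\tau}2G'+\frac{1\mp\tau}2G''.
$$

Then $H^2(f_{G_+},f_{G_-})\le\Delta(f_{G_+},f_{G_-})=\tau^2\Delta\le1/(4n)$. So the laws of the sample under $G_+$ and $G_-$ are within $1/2$ in total variation. For any estimator, the two risks therefore sum to at least $|\eta_{G_+}-\eta_{G_-}|/2=\tau|\eta_{G'}-\eta_{G''}|/2$. This proves

$$
|\eta_{G'}-\eta_{G''}|\le4\max\Big(1,2\sqrt{n\Delta(f_{G'},f_{G''})}\Big)R_n(\eta).\tag{13}
$$

Apply (13) to $\hat G$ and $G$. By Lemma 1(a), the factor multiplying $R_n(\eta)$ is at most $4\max(1,\sqrt{8n}H_n)$. Both claims now follow from Lemma 2(a), using $4\sqrt{1+16d_n}\le17\sqrt{d_n}$.

(b) Along a local sequence, Scheffé's lemma gives

$$
d_n(f_{G_n})/n\le d_n(f)/n+2\|f_{G_n}-f\|_{TV}\to0.
$$

By Theorem 1, $\|f_{\hat G}-f\|_{TV}\to0$ in probability under $G_n$. Hence 1 implies 2. Clearly 2 implies 3.

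If 1 fails, pass to a subsequence and relabel it so that $\|f_{G_n}-f\|_{TV}\le n^{-2}$ while $|\eta_{G_n}-\eta_G|$ stays away from zero. The laws of the sample under $G_n$ and $G$ are then within $1/n$ in total variation. No estimator can be consistent along both this sequence and the constant sequence $G$, so 3 fails. ∎

Condition 1 holds if the approximating functions in Assumption 1 of GR converge uniformly over $\mathcal G$. This uniformity is what fails in Example 4.

The factor $\sqrt{d_n}$ in (a) is attained by the SPMLE. In the model $\mathcal C(f,\psi,0)$, take $\eta(\theta)=E_\theta\psi(Y)$. When $f$ has infinite support, Lemmas 1–3 give $(\eta_{\hat G}-\eta_G)/r_n\to1$ in $L_1$, whereas the sample mean shows that $R_n(\eta)\le M/\sqrt n$. The next theorem shows that changing the estimator of $G$ does not help.

**Theorem 5.** *Let $f$ have infinite support, let $d_n=d_n(f)$, and take the model consisting of all densities $q$ with $f/2\le q\le3f/2$. For all sufficiently large $n$, and every estimator $\tilde G$ with values in $\mathcal G$, there are $G'\in\mathcal G$ and a bounded $\eta$ such that*

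$$
R_n(\eta)\le\sqrt{\frac3{2n}}\qquad\text{and}\qquad E_{G'}\eta_{\tilde G}-\eta_{G'}\ge\frac1{150}\sqrt{\frac{d_n}n}.
$$

Thus every plug-in estimator loses a factor of at least $\sqrt{d_n}/200$ for some functional. By Theorem 4, the SPMLE loses at most $21\sqrt{d_n}$ anywhere in this model.

*Proof.* We use a three-point version of Assouad's cube argument. Since $d_n\to\infty$, for large $n$ there is a finite subset $J$ of the support with $f(J)\le1/2$ and $\sum_{y\in J}\min\{1,nf(y)\}\ge d_n/2$.

For $y\in J$, put $\epsilon_y=\frac13\min\{1,(nf(y))^{-1/2}\}$. For $\omega\in\{0,1,2\}^J$, define

$$
u_\omega(y)=\tfrac12(1+\epsilon_y)^{\omega_y}\in[\tfrac12,1],\qquad y\in J.
$$

Off $J$, let $u_\omega$ equal the constant that makes $fu_\omega$ a density. This constant lies in $[1,3/2]$, so $fu_\omega$ belongs to the model. Write $\tilde u=f_{\tilde G}/f$, and let $b_\omega=E_\omega\tilde u-u_\omega$ be its bias under $fu_\omega$.

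Fix $y\in J$ and all coordinates of $\omega$ except $\omega_y$. Let $q_k$ be the density with $\omega_y=k$. On $J$ we have $q_1^2=q_0q_2$. Off $J$ we have $q_k=c_kf$, where

$$
c_k=c-a(1+\epsilon_y)^k,\qquad a=\frac{f(y)}{2f(J^c)}\le f(y),\qquad c=c_0+a\le2.
$$

Hence $c_1^2-c_0c_2=ac\,\epsilon_y^2\le1/n$. Since $c_0c_2\ge1$, it follows that $q_1^2\le(1+1/n)q_0q_2$ everywhere.

The statistic $T=(2\tilde u(y)-1)/\epsilon_y$ is nonnegative, because $f_{\tilde G}$ belongs to the model. Let $m_k$ be its mean under $q_k$. Cauchy–Schwarz gives

$$
m_1^2\le(1+1/n)^nm_0m_2\le e\,m_0m_2.
$$

Under $q_0,q_1,q_2$, the statistic $T$ estimates $0$, $1$ and $2+\epsilon_y$, respectively. If all three biases were at most $1/10$ in absolute value, the left side would be at least $0.81$ and the right side less than $0.67$. So $|b_\omega(y)|\ge\epsilon_y/20$ for at least one of the three values of $\omega_y$.

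Averaging over $\omega$, we find an $\omega$ with

$$
\|b_\omega\|^2\ge\frac1{1200}\sum_{y\in J}f(y)\epsilon_y^2\ge\frac{d_n}{21600\,n}.
$$

Let $G'$ be the point mass at $fu_\omega$, let $\phi=b_\omega/\|b_\omega\|$, and put $\eta(\theta)=E_\theta\phi(Y)$. This function is bounded, and the bias of $\eta_{\tilde G}$ under $G'$ is $\langle\phi,b_\omega\rangle=\|b_\omega\|$. Finally, $\sum\phi^2q\le3/2$ throughout the model, so the sample mean of $\phi$ has risk at most $\sqrt{3/(2n)}$. ∎

### 4.6 Confidence intervals under partial identification

The preceding bounds give an interval that is valid for every $n$. For $0<\alpha<1$, let

$$
I_n=\big\{\eta_{G'}:\ G'\in\mathcal G,\ nH^2(p_n,f_{G'})\le4D_n+2\log(1/\alpha)\big\}.
$$

The constraint is convex in $G'$, so $I_n$ is an interval. By Lemma 2(a), with probability at least $1-\alpha$ it contains the whole identified set $\{\eta_{G'}:f_{G'}=f_G\}$, simultaneously for all $\eta$.

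Any two distributions satisfying the constraint have $n\Delta\le8\{4D_n+2\log(1/\alpha)\}$. By (13), the length of $I_n$ is therefore at most $32\sqrt{2D_n+\log(1/\alpha)}\,R_n(\eta)$.

## 5 Future work on particular kernels

The kernels in Theorems 2, 3 and 5 were built to be unfavorable. They settle what can be guaranteed from the observed density alone, but they do not show that the binomial or Poisson kernels of survey sampling behave in this way. By Theorem 3, a full tangent space does not by itself exclude the bias. It would be useful to have a checkable condition on the kernel and on $G$ that is necessary and sufficient for the $n^{-1/2}$ rate in total variation.
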